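# The Exact Trade-off Between Bits and Messages in Entanglement-Assisted Testing of Close Correlations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two parties observe arbitrarily many i.i.d. samples of ρ-correlated standard normal variables. They share unlimited entanglement and exchange k classical bits in r messages of prescribed lengths. For every r, we determine the best error exponent per bit for testing ρ ≤ ρ₀ against ρ ≥ ρ₁, to first order as both thresholds approach a point $\rho_*\in(-1,1)$. It equals $\cos(\pi/2r)\,(\rho_1-\rho_0)/(\pi(1-\rho_*^2))$. The same cosine governs the number of bits needed to separate two close correlations at given error probabilities, and the minimax error in estimating ρ. We find the exact leading constants in both problems. In these asymptotic regimes every additional message helps, yet two messages are within a factor √2 of unlimited interaction. The converse rests on a complex contraction property of the Ornstein-Uhlenbeck semigroup with values in a Haagerup tensor product. The matching protocol compresses a geometric phase by quantum state redistribution.**

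## I. Introduction

We ask how much one communicated bit can reveal about the correlation between two remote Gaussian sources when the parties share entanglement, and how the answer depends on the number of messages.

Without entanglement the question has a long history. Ahlswede and Csiszár [3] solved testing against independence. Converse bounds for general pairs of correlations were given by Rahman and Wagner [4], by Hadar, Liu, Polyanskiy and Shayevitz [1], and by Wen and Gohari [5]. Our starting point is [1], which follows Bob's observation along the Ornstein-Uhlenbeck semigroup and bounds the exponent *per bit*, however many samples there are. For one message and correlations $0\le\rho_0<\rho_1=\rho_0+\delta$, that bound is

$$\frac{\delta^2}{(1-\rho_0)^2-\delta^2}.$$

Classical interaction does not change the quadratic scale. With $k$ bits, the minimax mean squared error in estimating the correlation is $(1+o(1))/(2k\ln2)$, and one message attains it [2].

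Quantum protocols can do better. Amplitude estimation resolves a gap $\delta$ in an inner product with about $1/\delta$ qubits, up to logarithmic factors, using order $1/\delta$ messages. For worst-case inputs, Razborov's theorem [8] shows that order $1/\delta$ qubits are necessary. See [6, footnote 1] and the recent treatment in [7]. These results identify neither the leading constant nor the role of the number of messages. Distributed testing of quantum sources at zero rate, a different problem, is studied in [9].

Here we determine the leading constant for every number of messages. For the converse, we continue the Ornstein-Uhlenbeck semigroup to complex correlations. We show that every output probability of a $k$-bit, $r$-message protocol is asymptotically band-limited as a function of $\operatorname{artanh}\rho$, with bandwidth $c_rk$, where

$$c_r=\frac{2\ln2}{\pi}\cos\frac{\pi}{2r},\qquad c_\infty=\frac{2\ln 2}{\pi}. \tag{1}$$

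We then construct a protocol that uses all of this bandwidth.

Several ingredients come from earlier work. For $r=\infty$, the converse uses the factorization bound of Linial and Shraibman [10]. For finite $r$, it uses operator space duality [11], [12], Petz's resolvent method [13], and the flow argument of complex hypercontractivity [14]. The protocol generates a phase by displacing oscillators around a loop, as in [15], [16]. It compresses its messages by state redistribution, as in [17], and the view of a quantum message as both teaching and forgetting is from [18]. The main new steps are the sector inequality of Lemma 8 and the shared state of Lemmas 9 and 10.

The model is as follows. Alice has $X^n$ and Bob has $Y^n$, where the pairs $(X_i,Y_i)$ are i.i.d. bivariate standard normal with correlation $\rho$. An *$(r,k)$-protocol* may use any finite $n$, shared randomness, and any finite-dimensional entangled state, the last two being independent of the samples. The parties perform local quantum operations and send at most $r$ classical messages. The order and lengths of the messages are fixed in advance, and their total length is at most $k$ bits. Bob produces the output. The value $r=\infty$ means that the number of messages is unrestricted.

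For $\rho_0<\rho_1$, let $e_r(k)$ be the infimum, over $(r,k)$-protocols, of the largest error probability in testing $\rho\le\rho_0$ against $\rho\ge\rho_1$. The lower and upper *exponents per bit* are

$$\underline E_r=\liminf_{k\to\infty}-\frac1k\log_2e_r(k),\qquad \overline E_r=\limsup_{k\to\infty}-\frac1k\log_2e_r(k).$$

Both errors must be small here, and the hypotheses are one-sided intervals. We make no claim about the optimal Stein exponent for two simple hypotheses.

## II. Main Result

Throughout, $r\in\{1,2,\dots,\infty\}$ and $\rho_*\in(-1,1)$ are fixed, and $1/c_1=\infty$.

**Theorem 1.** *As $\rho_0<\rho_1$ both tend to $\rho_*$, each of $\underline E_r$ and $\overline E_r$ equals*

$$\left(\frac1\pi\cos\frac{\pi}{2r}+o(1)\right)\frac{\rho_1-\rho_0}{1-\rho_*^2}.$$

The next result treats two simple hypotheses at fixed error probabilities.

**Theorem 2.** *Fix $\epsilon_0,\epsilon_1>0$ with $\epsilon_0+\epsilon_1<1$. Let $k_r$ be the least $k$ for which an $(r,k)$-protocol tests $\rho=\rho_0$ against $\rho=\rho_1$ with error probabilities at most $\epsilon_0$ and $\epsilon_1$. As $\rho_0<\rho_1$ both tend to $\rho_*$,*

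$$k_r\,\frac{\rho_1-\rho_0}{1-\rho_*^2}\longrightarrow\frac{\pi-2\arcsin\sqrt{\epsilon_0}-2\arcsin\sqrt{\epsilon_1}}{c_r}.$$

For estimation, let $\mathcal R_r(k,I)=\inf\sup_{\rho\in I}(\mathbb E_\rho(\hat\rho-\rho)^2)^{1/2}$, with the infimum over $(r,k)$-protocols.

**Theorem 3.** *If $\delta_k\to0$ and $k\delta_k\to\infty$, then*

$$k\,\mathcal R_r(k,[\rho_*-\delta_k,\rho_*+\delta_k])\to\frac{\pi(1-\rho_*^2)}{c_r},\qquad k\,\mathcal R_r(k,[-1,1])\to\frac{\pi}{c_r}.$$

Thus two, three and four messages need respectively $\sqrt2$, $2/\sqrt3$ and about $1.082$ times as many bits as unlimited interaction. One message needs an unbounded factor more. By teleportation and superdense coding, the theorems also hold for entanglement-assisted quantum messages, with each qubit counted as two bits.

There is also a worst-case version.

**Corollary 4.** *Suppose that the parties hold arbitrary real unit vectors $x,y$, that $\rho=\langle x,y\rangle$, and that performance is measured in the worst case over vectors and dimensions. Then Theorem 1 and the second limit in Theorem 3 remain true. In particular, for $r\ge2$ and $\epsilon\to0$, estimating $\langle x,y\rangle$ with root mean squared error $\epsilon$ takes*

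$$\frac{(1+o(1))\,\pi^2}{2\epsilon\ln2\,\cos(\pi/2r)}\quad\text{bits}.$$

## III. Proof of Main Result

The theorems follow from two lemmas. The first limits the bandwidth of any protocol, and the second attains that limit.

**Lemma 5.** *For every $r$ and $\gamma>0$ there are $w>0$ and $k_0$ with the following property. Take any $(r,k)$-protocol with $k\ge k_0$, and any complex function $g$ of its output with $|g|\le1$. Then $G(\zeta)=\mathbb E_{\rho=\tanh\zeta}\,g$ extends analytically to the strip $|\operatorname{Im}\zeta|\le w$, where*

$$|G(\zeta)|\le\exp\big((c_r+\gamma)k\,|\operatorname{Im}\zeta|\big).$$

**Lemma 6.** *Let $2\le r<\infty$. Let $n,T\ge1$ be integers, and let $L\ge3$, $v>0$ and $0<\eta<1/2$. Suppose the parties hold unit vectors $x,y\in\mathbb R^n$ with $\|x-\rho_*y\|^2\le v$. For every unit vector $(a_\omega)_{\omega=-T}^T$, there is an $r$-message protocol that, on every such input, leaves Bob with a state within trace distance $\eta$ of*

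$$\sum_{\omega=-T}^Ta_\omega e^{i\omega\langle x,y\rangle}|\omega\rangle. \tag{2}$$

*With $C$ depending only on $r$, its number of bits is at most*

$$\Big(1+\frac CL\Big)\frac{2vT}{c_r}+C\Big(nL^4e^{-L}+L^2\ln\frac{nTL}{\eta}\Big). \tag{3}$$

### A. The bandwidth of a protocol

The cosine comes from the following elementary inequality. Informally, $\ell_j$ is what the receiver of message $j$ learns and $f_j$ is what its sender forgets. Nothing can be forgotten before it has been learned.

**Lemma 7.** *For $N\ge2$ and $\gamma>0$ there is $C$ such that the following holds. Suppose $\ell_j,f_j,F_j^\pm,e$ are nonnegative, $F_0^\pm,F_N^\pm\le e$, and*

$$|\ell_j-F_j^++F_{j-1}^-|\le e,\qquad|f_j-F_{j-1}^++F_j^-|\le e\qquad(1\le j\le N).$$

*Then $2\sum_j\sqrt{\ell_jf_j}\le(\cos\frac\pi N+\gamma)\sum_j(\ell_j+f_j)+Ce$.*

*Proof.* First let $e=0$. Nonnegativity forces $f_1=F_1^-=0$ and $\ell_N=F_{N-1}^-=0$. Put $\kappa=\cos(\pi/N)$ and $b_j=\sin(\pi/N)\cot(j\pi/N)$. The $b_j$ decrease from $b_1=\kappa$ to $b_{N-1}=-\kappa$, and $(\kappa-b_j)(\kappa+b_{j-1})=1$ for $2\le j\le N-1$. Hence

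$$\begin{aligned}2\sum_j\sqrt{\ell_jf_j}&\le\sum_{j=1}^{N-1}\big[(\kappa-b_j)\ell_j+(\kappa+b_j)f_{j+1}\big]\\&=\kappa\sum_j(\ell_j+f_j)+\sum_{j=2}^{N-2}(b_{j+1}-b_{j-1})F_j^-\le\kappa\sum_j(\ell_j+f_j).\end{aligned}$$

If the general claim failed, there would be counterexamples with $C\to\infty$, which we normalize by $\sum_j(\ell_j+f_j)=1$. Then $e\to0$, and the $F_j^\pm$ are bounded by induction on $j$. A limit point contradicts the case $e=0$. $\square$

We next define a norm suited to protocols. Let $u=(u_m)$ be a finite family of matrices of a common size. For $0<\theta<1$, put

$$\|u\|_\theta^2=\max_{a,b}\sum_m\operatorname{tr}(a^\theta u_mb^{1-\theta}u_m^*),$$

where $a,b$ range over density matrices. Fix an even $N$, and let $\theta_j=\theta$ for odd $j$ and $\theta_j=1-\theta$ for even $j$. For a finite array $u(m_1,\dots,m_N)$, put

$$\|u\|=\inf\Big\{\prod_j\|u^{(j)}\|_{\theta_j}:\ u(m_1,\dots,m_N)=u^{(N)}_{m_N}\cdots u^{(1)}_{m_1}\Big\}. \tag{4}$$

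We use the following known facts. *Formula (4) defines a norm, and the infimum is attained. The dual norm $\|\cdot\|_*$ for the pairing $\langle v,u\rangle=\sum\bar vu$ is given by (4) with $1-\theta_j$ in place of $\theta_j$.* Indeed, $\|\cdot\|_\theta$ is the matrix norm of the interpolation space between column and row spaces, whose dual has parameter $1-\theta$ [11, §§2 and 8]. Formula (4) is the Haagerup tensor norm of these spaces, which is attained and self-dual in finite dimensions [12, Ch. 9].

Call $(u,v)$ a *dual pair* if $\|u\|=\|v\|_*=\langle v,u\rangle=1$.

**Lemma 8.** *Fix an even $N$ and $\gamma>0$. For all sufficiently small $\theta$, independently of the dimensions, any two dual pairs $(u,v)$ and $(u',v')$ satisfy*

$$|\operatorname{Im}\langle v-v',u-u'\rangle|\le\frac{\cos(\pi/N)+\gamma}{\pi\theta}\,\operatorname{Re}\langle v-v',u-u'\rangle.$$

*Proof.* Write $A=\langle v',u\rangle$, $A'=\langle v,u'\rangle$ and $\varepsilon=\operatorname{Re}(2-A-A')$. Since $|A|,|A'|\le1$,

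$$|1-A|^2+|1-A'|^2\le2\varepsilon,\qquad2-|A|^2-|A'|^2\le2\varepsilon. \tag{5}$$

In particular $|\operatorname{Im}(A+A')-\operatorname{Im}(AA')|\le\varepsilon$, so it suffices to bound $\operatorname{Im}(AA')$.

*Step 1: a normal form.* Factor $u$ and $v$ with all factors of norm one. Consider the map $X\mapsto\sum_mu_m^{(j)}Xv_m^{(j)*}$, and drop the superscript. Let $X,Y$ have unit Hilbert–Schmidt norm, and set $a=YY^*$, $a'=Y^*Y$, $b=XX^*$, $b'=X^*X$. Polar decomposition and Cauchy–Schwarz give

$$\Big|\sum_m\operatorname{tr}(Y^*u_mXv_m^*)\Big|^2\le\sum_m\operatorname{tr}(a^{\theta_j}u_mb^{1-\theta_j}u_m^*)\sum_m\operatorname{tr}(a'^{\,1-\theta_j}v_mb'^{\,\theta_j}v_m^*)\le1. \tag{6}$$

So these maps are contractions. Applied successively to $X_0=1$, they produce matrices $X_j$ with $X_N=\langle v,u\rangle=1$. Equality therefore holds throughout (6) for $X=X_{j-1}$ and $Y=X_j$. The equality case of Hölder's inequality gives

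$$\sum_mu_mb^{1-\theta_j}u_m^*=a^{1-\theta_j},\qquad\sum_mu_m^*a^{\theta_j}u_m=b^{\theta_j}.$$

Thus $u_m$ maps the support of $b$ into that of $a$, and similarly for $v_m$. Restricting to the supports leaves both arrays unchanged. We can then choose bases in which $X_j=\sigma_j^{1/2}$ is positive definite. Equality in Cauchy–Schwarz now gives

$$Z_m:=\sigma_j^{\theta_j/2}u_m\sigma_{j-1}^{(1-\theta_j)/2}=\sigma_j^{(1-\theta_j)/2}v_m\sigma_{j-1}^{\theta_j/2},$$

and the preceding identities become

$$\sum_mZ_mZ_m^*=\sigma_j,\qquad\sum_mZ_m^*Z_m=\sigma_{j-1}. \tag{7}$$

Do the same for $(u',v')$. From now on, $Z_m$ and $\sigma_j$ denote the direct sums of the matrices for the two pairs. Then (7) still holds, and $\sigma_0=\sigma_N=I_2$.

On square matrices with the Hilbert–Schmidt product, define $JX=X^*$ and $\Delta_jX=\sigma_jX\sigma_j^{-1}$. Define also

$$W_jX=\sum_mZ_m\sigma_{j-1}^{-1/2}XZ_m^*\sigma_j^{-1/2},\qquad\mathcal T_j(s)=\Delta_j^{-s/2}W_j\Delta_{j-1}^{s/2}.$$

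We have $J\Delta_jJ=\Delta_j^{-1}$ and $J\mathcal T_j(s)J=\mathcal T_j(1-s)$ for real $s$. By (7) and Cauchy–Schwarz, $\mathcal T_j(0)$ is a contraction, and hence so is $\mathcal T_j(1)$. Set $\xi_j=J\mathcal T_j(\theta)\xi_{j-1}$, starting from $\xi_0$ below. Because $N$ is even,

$$\xi_0=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\xi_N=\begin{pmatrix}0&A\\A'&0\end{pmatrix}.$$

We abbreviate $\langle\xi_j,f(\Delta_j)\xi_j\rangle$ to $\langle f(\Delta)\rangle_j$.

*Step 2: a positive form for each factor.* For $0<t<1$, let $h_t(\Delta)=(1-t+t\Delta)^{-1}$. Then

$$\langle\phi,h_t(\Delta)\phi\rangle=\min_{\phi_1+\phi_2=\phi}\Big(\frac{\|\phi_1\|^2}{1-t}+\frac{\|\Delta^{-1/2}\phi_2\|^2}{t}\Big).$$

The map $W_j$ contracts both norms on the right. Therefore $R=h_t(\Delta_{j-1})-W_j^*h_t(\Delta_j)W_j$ is positive semidefinite.

Take $\phi=\Delta_{j-1}^{\theta/2}\xi_{j-1}$ and $\chi=\Delta_{j-1}^{(1-\theta)/2}J\xi_{j-1}$. Their images are $W_j\phi=\Delta_j^{\theta/2}J\xi_j$ and $W_j\chi=\Delta_j^{(1-\theta)/2}\xi_j$. Define

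$$p_j(t)=\langle\Delta^\theta h_t(\Delta)\rangle_{j-1}-\langle\Delta^{-\theta}h_t(\Delta^{-1})\rangle_j,\qquad B_j=\langle\xi_j,\Delta_j^{1/2}h_t(\Delta_j)J\xi_j\rangle.$$

Using $\Delta h_t(\Delta)=h_{1-t}(\Delta^{-1})$, we find

$$\langle\phi,R\phi\rangle=p_j(t),\qquad\langle\chi,R\chi\rangle=p_j(1-t),\qquad\langle\phi,R\chi\rangle=B_{j-1}-\overline{B_j}.$$

Now put

$$f_j=\|R^{1/2}(\phi-\chi)\|^2,\qquad\ell_j=\frac{\|R^{1/2}((1-t)\phi+t\chi)\|^2}{t(1-t)}.$$

Expanding the squares gives

$$\ell_j+f_j=\frac{p_j(t)}t+\frac{p_j(1-t)}{1-t}. \tag{8}$$

The imaginary part of $\langle\phi-\chi,R((1-t)\phi+t\chi)\rangle$ is $\operatorname{Im}(B_{j-1}+B_j)$. Also $B_0=2$ and $B_N=2\overline{AA'}$. Cauchy–Schwarz and an alternating sum over $j$ yield

$$2|\operatorname{Im}(AA')|\le\sqrt{t(1-t)}\sum_j\sqrt{\ell_jf_j}. \tag{9}$$

*Step 3: removing the factors $\Delta^{\pm\theta}$.* For $\alpha=\theta+is$, the beta integral gives

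$$\frac{\sin\pi\alpha}{\pi}\int_0^1p_j(t)\,t^{\alpha-1}(1-t)^{-\alpha}dt=\langle\Delta^{-is}\rangle_{j-1}-\langle\Delta^{is}\rangle_j. \tag{10}$$

At $s=0$ the right side telescopes. By (5),

$$\frac{\sin\pi\theta}{\pi}\sum_j\int_0^1p_j(t)\,t^{\theta-1}(1-t)^{-\theta}dt\le2\varepsilon. \tag{11}$$

Since $p_j\ge0$, the modulus of (10) is at most $|\sin\pi\alpha|/\sin\pi\theta$ times its value at $s=0$. Telescoping again, with alternating signs of $s$, gives

$$|\langle1-\Delta^{is}\rangle_j|\le C\varepsilon(1+|s|/\theta)\qquad(|s|\le1,\ \theta\le1/2).$$

Take the imaginary part at $s=1$, and average the real part over $0\le s\le\sqrt\theta$. This yields

$$|\langle\sin\ln\Delta\rangle_j|\le C\varepsilon/\theta,\qquad\langle\min\{1,\theta\ln^2\Delta\}\rangle_j\le C\varepsilon/\sqrt\theta.$$

Fix a small $\tau>0$ and restrict $t$ to $I=[\tau,1-\tau]$. Constants may now depend on $\tau$ and $N$. For every real $x$,

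$$|(e^{\theta x}-1)h_t(e^x)-\theta\sin x|\le C\min\{1,\theta x^2\}.$$

For $|x|\le1$ this is Taylor's formula. For $|x|>1$, each term on the left is at most $C\min\{1,\theta|x|\}$. Applying the bound with $x=\pm\ln\Delta$ gives

$$p_j(t)=\langle h_t(\Delta)\rangle_{j-1}-\langle h_t(\Delta^{-1})\rangle_j+O(\varepsilon/\sqrt\theta). \tag{12}$$

*Step 4: applying Lemma 7.* Let

$$F_j^\pm=\langle(h_t+h_{1-t})(\Delta^{\pm1})\rangle_j-2\operatorname{Re}B_j.$$

These are nonnegative. Indeed, $F_j^+=\|h_t(\Delta_j)^{1/2}(\xi_j-\Delta_j^{1/2}J\xi_j)\|^2$, and $F_j^-$ is the same expression with $J\xi_j$ in place of $\xi_j$. Moreover, $F_0^\pm=0$ and $F_N^\pm=2|A-\overline{A'}|^2\le8\varepsilon$.

Substitute (12) into the expansions of $f_j$ and $\ell_j$. For $\ell_j$, use also the identity $\frac{1-t}th_t(\Delta)+h_{1-t}(\Delta^{-1})=\frac1t$ and the estimate $\|\xi_j\|^2=2-O(\varepsilon)$. We obtain

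$$f_j=F_{j-1}^+-F_j^-+O(\varepsilon/\sqrt\theta),\qquad\ell_j=F_j^+-F_{j-1}^-+O(\varepsilon/\sqrt\theta).$$

Lemma 7, together with (8) and (9), gives for $t\in I$

$$\frac{4|\operatorname{Im}(AA')|}{\sqrt{t(1-t)}}\le\Big(\cos\frac\pi N+\tau\Big)\sum_j\Big(\frac{p_j(t)}t+\frac{p_j(1-t)}{1-t}\Big)+\frac{C\varepsilon}{\sqrt\theta}.$$

Integrate over $I$. By (11), the integral of the sum is at most $4\pi\varepsilon\,\tau^{-\theta}/\sin\pi\theta$, which is $(4+o(1))\varepsilon/\theta$ as $\theta\to0$. Also $\int_Idt/\sqrt{t(1-t)}\to\pi$ as $\tau\to0$. Choosing first $\tau$ and then $\theta$ small proves the lemma. $\square$

*Proof of Lemma 5.* Condition on the shared randomness and purify the shared state. Let $P_z$ be the Ornstein-Uhlenbeck operator, which multiplies Hermite polynomials of degree $d$ by $z^d$. Suppose the conditional expectation of $g$ given the samples has the form $\langle v(Y^n),u(X^n)\rangle$. Then

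$$G(\zeta)=\mathbb E\langle v(Y^n),(P_{\tanh\zeta}u)(Y^n)\rangle, \tag{13}$$

and this is analytic for $|\operatorname{Im}\zeta|<\pi/4$, where $|\tanh\zeta|<1$.

*Unrestricted $r$.* Let Alice send $k_A$ bits and Bob $k_B$ bits. A transcript $m$ has probability $\langle\Psi,E_m(x)\otimes F_m(y)\Psi\rangle$, where $0\le E_m,F_m\le I$, $\sum_mE_m=2^{k_B}I$ and $\sum_mF_m=2^{k_A}I$. Weighting the output by $\bar g$ replaces $F_m=K_m^*K_m$ by $K_m^*D_mK_m$ with $\|D_m\|\le1$.

So we may take $u=(E_m\Psi)_m$ and $v=(K_m^*D_mK_m\Psi)_m$. Their squared Hilbert norms are at most $2^{k_B}$ and $2^{k_A}$. Thus $|G|\le2^{k/2}$ for $|\operatorname{Im}\zeta|<\pi/4$. Since $|G|\le1$ on the real line, the three-lines theorem gives the claim.

*Finite $r$: the arrays.* We may assume that there are exactly $r$ alternating messages, some possibly empty. By superdense coding and purification, they are quantum messages of dimensions $d_j$ with $\prod_jd_j^2\le2^{k+r}$, and all local operations are isometries.

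Write the joint state as a matrix whose rows belong to the first sender. The roles of the two samples in (13) are symmetric, so we may let $u$ belong to that party. Each message acts by $X\mapsto\sum_mu_mXv_m^*$. The sender's family is a column contraction, and the receiver's is a row contraction. By Hölder's inequality, a column contraction with $d$ entries has $\|\cdot\|_\theta^2\le d^\theta$, and a row contraction has $\|\cdot\|_{1-\theta}^2\le d^\theta$.

To compute the conditional expectation of $g$, we run the protocol, apply a contraction on Bob's side, apply the adjoint of the protocol, and pair with the initial state $\sigma^{1/2}$. This gives $N=2r$ alternating factors.

The initial state is absorbed by replacing the first families with $(u_m\sigma^{(1-\theta)/2}e_i)_{m,i}$ and $(v_m\sigma^{\theta/2}e_i)_{m,i}$, where $(e_i)$ is an orthonormal basis. Likewise, replace the last families with $(e_i^*\sigma^{(1-\theta)/2}u_m)_{m,i}$ and $(e_i^*\sigma^{\theta/2}v_m)_{m,i}$. By the definition of the norms, none of them increases. Hence (13) holds with

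$$\sup\|u\|\cdot\sup\|v\|_*\le2^{(k+r)\theta}. \tag{14}$$

*Finite $r$: complex contraction.* Take $\theta$ as in Lemma 8, and define $\psi\in(0,\pi/2)$ by $\cot\psi=(\cos(\pi/2r)+\gamma)/(\pi\theta)$. Let $\Phi=\frac12\|\cdot\|^2$. For $s>0$, its gradient at $su$, where it exists, is $sv$, with $(u,v)$ a dual pair. We have

$$\langle sv-s'v',su-s'u'\rangle=(s-s')^2+ss'\langle v-v',u-u'\rangle.$$

By Lemma 8, this lies in the convex cone $|\operatorname{Im}|\le\cot\psi\,\operatorname{Re}$. The same property of the gradient therefore holds for a smooth, compactly supported mollification $\tilde\Phi$ of $\Phi$. Differentiating, the real Hessian $Q$ of $\tilde\Phi$ satisfies $|Q(h,ih)|\le\cot\psi\;Q(h,h)$ at every point.

Fix $h$ and write $Q(zh,zh)=a|z|^2+\operatorname{Re}(bz^2)$. Applying the last inequality to every $zh$ gives $|b|\le a\cos\psi$. Hence

$$Q(zh,zh)\le Q(h,h)\quad\text{whenever}\quad1-|z|^2\ge|1-z^2|\cos\psi.$$

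For $z=\tanh\zeta$ we have $(1-|z|^2)/|1-z^2|=\cos(2\operatorname{Im}\zeta)$. So the condition holds when $|\operatorname{Im}\zeta|\le\psi/2$.

Fix such a $z$ and an array-valued polynomial $f$. Let $f_s=\exp(\frac12(1-s)(1-z^2)\nabla^2)f$, evaluated at $\sqrt s\,X+z\sqrt{1-s}\,X'$, where $X,X'$ are independent standard normal vectors. In Gaussian integration by parts the first-order terms cancel, leaving

$$\frac d{ds}\mathbb E\tilde\Phi(f_s)=\frac12\sum_i\mathbb E\big[Q(\partial_if_s,\partial_if_s)-Q(z\partial_if_s,z\partial_if_s)\big]\ge0.$$

The endpoints $s=0,1$ give $\mathbb E\tilde\Phi(P_zf)\le\mathbb E\tilde\Phi(f)$. Removing the mollification and using density, we get $\mathbb E\|P_zf\|^2\le\mathbb E\|f\|^2$ for all square-integrable $f$.

By (13) and (14), $|G|\le2^{(k+r)\theta}$ on the strip of half-width $w=\psi/2$. The three-lines theorem gives

$$\ln|G(\zeta)|\le\frac{2\theta\ln2}{\psi}(k+r)|\operatorname{Im}\zeta|.$$

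As $\theta\to0$, the fraction tends to $c_r+2\gamma\ln2/\pi$, which is less than $c_r+\gamma$. This proves the claim for small $\theta$ and large $k$. $\square$

### B. A protocol that attains the bandwidth

We use the standard theory of Gaussian states [19], with $[q,p]=i$ and symplectic matrix $\Omega$. A real symmetric matrix $V$ is a covariance matrix if and only if $V+i\Omega/2\ge0$. Every Gaussian state has a Gaussian purification with twice as many modes, and pure states satisfy $V\Omega V=\Omega/4$. In its normal modes, a centered Gaussian state is a product of thermal states, with variances $\nu_j\ge1/2$ and inverse temperatures

$$\beta_j=\ln\frac{\nu_j+1/2}{\nu_j-1/2}\in(0,\infty].$$

Suppose a displacement shifts the annihilation operator of normal mode $j$ by $\alpha_j$. We call $\sum_j\min\{\beta_j,L\}|\alpha_j|^2$ its *cost* in that state.

**Lemma 9.** *For $L\ge3$ there is a centered pure Gaussian state $\Psi$ on systems $\mathsf{A},\mathsf{B},\mathsf{C}$, with $M=O(L^4)$ modes in total and $\mathsf C$ a single mode, such that both of the following are at most $\frac\pi2(1+\frac1L)$:*

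- *the cost of a unit shift of $q_{\mathsf C}$ in the marginal on $\mathsf{BC}$;*
- *the cost of a unit shift of $p_{\mathsf C}$ in the marginal on $\mathsf{AC}$.*

*Proof.* For a displacement vector $d$ and $|\tau|<1/2$, passing to normal modes gives

$$d^{\mathsf T}(V+i\tau\Omega)^{-1}d=\sum_j\frac{2\nu_j|\alpha_j|^2}{\nu_j^2-\tau^2},\qquad\int_{-1/2}^{1/2}\frac{\nu_j\,d\tau}{\nu_j^2-\tau^2}=\beta_j. \tag{15}$$

Let $m=\lceil L^2\rceil$, $t_j=j/m$ and $s=\sqrt{1-4\tau^2}$. Define

$$g(\tau)=\frac3{2m}+\frac1{\pi m}\sum_{j=1}^{m^2}\frac{s^2}{s^2+t_j^2}.$$

Comparing the sum with $\int_0^\infty s^2(s^2+t^2)^{-1}dt=\pi s/2$ gives

$$\frac s2+\frac1{2m}\le g(\tau)\le\frac s2+\frac3{2m}. \tag{16}$$

Give $\mathsf B$ a total of $m^2$ modes, with $\operatorname{Var}q_j=\operatorname{Var}p_j=\mu_j:=\frac12\sqrt{1+t_j^2}$. Set

$$\operatorname{Var}q_{\mathsf C}=\frac3{2m}+\frac m\pi,\qquad\operatorname{Var}p_{\mathsf C}=m,\qquad\operatorname{Cov}(q_{\mathsf C},q_j)=\frac{t_j}{\sqrt{4\pi m\mu_j}},$$

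and let all other covariances vanish. Write $\Gamma=V+i\tau\Omega$ and $\Gamma_{\mathsf C|\mathsf B}=\Gamma_{\mathsf{CC}}-\Gamma_{\mathsf{CB}}\Gamma_{\mathsf{BB}}^{-1}\Gamma_{\mathsf{BC}}$. Then

$$\Gamma_{\mathsf C|\mathsf B}=\begin{pmatrix}g(\tau)&i\tau\\-i\tau&m\end{pmatrix}.$$

This is positive at $\tau=1/2$, so we have defined a state on $\mathsf{BC}$. Let $\mathsf A$ purify it.

For the shift of $q_{\mathsf C}$, the quadratic form in (15) is $1/(g-\tau^2/m)$, which is at most $2/s$ by (16). Since $\int_{-1/2}^{1/2}(2/s)\,d\tau=\pi$, the first cost is at most $\pi/2$.

On the whole system, purity gives $\Gamma^{-1}=\Omega^{\mathsf T}\overline\Gamma\Omega/(\frac14-\tau^2)$. Block inversion gives $(\Gamma_{\mathsf C|\mathsf A})^{-1}=(\Gamma^{-1})_{\mathsf C|\mathsf B}$. So for the shift of $p_{\mathsf C}$ on $\mathsf{AC}$, the quadratic form in (15) is $g(\tau)/(\frac14-\tau^2)$.

Its pole shows that the modes with $\nu_j=1/2$ carry a total $\sum|\alpha_j|^2=g(1/2)=3/(2m)$. By (16), the other modes contribute at most $2/s$ to the form. The second cost is thus at most $\pi/2+3L/(2m)$. $\square$

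Taking $n$ copies of $\Psi$ creates entropy fluctuations of order $\sqrt n$, which can exceed our entire communication budget. The next lemma removes them in advance. From now on, $\mathsf A,\mathsf B,\mathsf C$ denote the $n$-fold systems. For $\xi\in\mathbb R^n$, put $U(\xi)=e^{-i\xi\cdot p_{\mathsf C}}$ and $V(\xi)=e^{i\xi\cdot q_{\mathsf C}}$.

**Lemma 10.** *There are a pure state $\Phi$ on $\mathsf{ABC}$ with finite-rank marginals and numbers $a,b$ such that*

$$\|\Phi_{\mathsf A}\|\le72nMe^{-a},\qquad\|\Phi_{\mathsf B}\|\le72nMe^{-b},$$

*and the following holds. For every $s\ge0$ and $0<\varepsilon<1/2$, there is a subspace $S$ of $\mathsf{BC}$ such that $U(\xi)\Phi$ is within $\varepsilon$ of $\mathsf A\otimes S$ whenever $\|\xi\|^2\le s$, and*

$$\ln\dim S\le a+\Big(1+\frac CL\Big)\frac{\pi s}2+C\Big(nL^4e^{-L}+L^2\ln\frac{nL}\varepsilon\Big).$$

*Here $C$ is absolute. The same holds for $V(\xi)\Phi$, with a subspace of $\mathsf{AC}$ and with $b$ in place of $a$.*

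*Proof.* Let $\sigma_{\mathsf A},\sigma_{\mathsf B},\sigma_{\mathsf{BC}}$ be the marginals of $\Psi^{\otimes n}$. The observables $-\ln\sigma_{\mathsf A}$ and $-\ln\sigma_{\mathsf B}$ commute. Each has variance at most $nM$, since a thermal mode contributes $(\beta/2)^2/\sinh^2(\beta/2)\le1$.

By Chebyshev's inequality and pigeonholing, they have spectral projections $P_{\mathsf A},P_{\mathsf B}$, onto intervals $[a,a+1)$ and $[b,b+1)$, such that

$$p:=\|P_{\mathsf A}P_{\mathsf B}\Psi^{\otimes n}\|^2\ge\frac1{72nM}.$$

Let $\Phi=p^{-1/2}P_{\mathsf A}P_{\mathsf B}\Psi^{\otimes n}$. The claims about its marginals follow at once.

Let $H=\sum_j\tilde\beta_j\hat n_j$, where $\tilde\beta_j=\min\{\beta_j,L\}$ and $\hat n_j$ is the number operator of normal mode $j$ of $\sigma_{\mathsf{BC}}$. By the Schmidt decomposition, $P_{\mathsf A}\Psi^{\otimes n}=P'\Psi^{\otimes n}$, where $P'$ is the corresponding spectral projection of $\sigma_{\mathsf{BC}}$. On the range of $P'$,

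$$H\le E_0:=a+1+\sum_j\ln(1-e^{-\beta_j}).$$

Let $Q$ project onto $\{H\le E_0+\Lambda\}$. Then

$$\operatorname{rank}Q\le e^{E_0+\Lambda}\operatorname{tr}e^{-H}\le e^{a+1+\Lambda}(1-e^{-L})^{-nM}. \tag{17}$$

Put $U=U(\xi)$, $\lambda=L^{-2}$, $z_j=\lambda\tilde\beta_j$ and $\bar n_j=\nu_j-\frac12$. We have $I-Q\le e^{\lambda(H-E_0-\Lambda)}$ and $P'\sigma_{\mathsf{BC}}\le e^{-\lambda(H-E_0)}\sigma_{\mathsf{BC}}$. The Gaussian moment formula then gives

$$\begin{aligned}\|(I-Q)UP'\Psi^{\otimes n}\|^2&\le e^{-\lambda\Lambda}\operatorname{tr}(e^{\lambda H}Ue^{-\lambda H}\sigma_{\mathsf{BC}}U^*)\\&=e^{-\lambda\Lambda}\exp\sum_j|\alpha_j|^2\big[(\bar n_j+1)(e^{z_j}-1)+\bar n_j(e^{-z_j}-1)\big].\end{aligned}$$

Since $z_j\le1$ and $\tilde\beta_j\bar n_j\le1$, each bracket is at most $z_j+z_j^2(1+2\bar n_j)\le z_j(1+2/L)$. By Lemma 9, the right side is at most $p\varepsilon^2$ if

$$\Lambda=\frac{\pi s}2\Big(1+\frac1L\Big)\Big(1+\frac2L\Big)+L^2\ln\frac1{p\varepsilon^2}.$$

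As $P_{\mathsf B}$ commutes with $U$, we may take $S=P_{\mathsf B}(\operatorname{range}Q)$. Its dimension is bounded by (17). The other half of the statement is symmetric. $\square$

We also need one-shot state redistribution [20, Theorem 3], which we state after teleportation and entropy duality. *Consider a finite-dimensional pure state of $A,B,C,R$. One party holds $AC$, the other holds $B$, and $R$ is untouched. With shared entanglement, one classical message of*

$$H_{\max}^\varepsilon(C|A)+H_{\max}^\varepsilon(C|B)+O(\log(1/\varepsilon)) \tag{18}$$

*bits transfers $C$, with error $O(\sqrt\varepsilon)$ in purified distance on the whole state.* Here $0<\varepsilon<1/2$, smoothing is over subnormalized states within purified distance $\varepsilon$, and

$$H_{\max}(C|B)_\varrho=\max_{\sigma_B}\log_2\|\sqrt\varrho\,\sqrt{I\otimes\sigma_B}\|_1^2,$$

as in [21].

*Proof of Lemma 6.* Round the inputs to a finite net, fine enough that the changes in (2) and (3) are negligible. By the minimax theorem, it suffices to obtain average error $\eta/2$ under each distribution $\mu$ on the allowed pairs, with message lengths independent of $\mu$.

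*The uncompressed protocol.* The parties share $\Phi$. Bob prepares $\sum a_\omega|\omega\rangle|\omega\rangle$. He sets the first register aside and uses the second as a control.

There are $r+1$ alternating steps, the last being Bob's. After each of the first $r$ steps, $\mathsf C$ changes hands. Put $s_{-1}=s_0=s_{r+1}=0$, and

$$|s_j|=s\sin\frac{j\pi}{2r}\quad(1\le j\le r),\qquad s^2=\frac{2T}{r\cos(\pi/2r)}.$$

Then

$$\sum_{j=1}^r|s_{j-1}s_j|=T,\qquad\sum_{j=1}^r(s_{j-1}^2+s_j^2)=\frac{2T}{\cos(\pi/2r)}. \tag{19}$$

If step $j$ is Alice's, she applies $U((s_j-s_{j-2})x)$. If it is Bob's, he applies $V((s_j-s_{j-2})\omega y/T)$.

Since $V(\xi')U(\xi)=e^{i\xi\cdot\xi'}U(\xi)V(\xi')$, Bob's step $j$ adds the phase $s_{j-1}(s_j-s_{j-2})\omega\langle x,y\rangle/T$. Each product $s_{j-1}s_j$ occurs exactly once in the total. Choose the signs of the $s_j$ successively so that all these products contribute positively. By (19), the final state of $\mathsf{ABC}$ is

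$$e^{i\omega\langle x,y\rangle}U(s_rx)\Phi.$$

Only its phase depends on $\omega$. Bob erases the second register using the first and obtains (2).

*Compression.* Purify the input distribution. The reference $R$ holds copies of $x$ and $y$, together with Bob's first register. Alice's input register $\mathsf X$ holds $x$, and Bob's register $\mathsf Y$ holds $(y,\omega)$. Let $\Theta$ be the global pure state at message $j$.

Given $(x,y,\omega)$, the state of $\mathsf{ABC}$ is, up to phase, $U(cx)V(c'\omega y/T)\Phi$, where $\{c,c'\}=\{s_{j-1},s_j\}$. Again up to phase, it is obtained from $U(c(x-\rho_*y))\Phi$ by a unitary on $\mathsf C$ that depends only on $(y,\omega)$. By Lemma 10, it is within $\varepsilon$ of $\mathsf A\otimes S_{y,\omega}$, for subspaces of dimension at most $D_B$, where

$$\ln D_B=a+(1+C/L)\tfrac\pi2c^2v+C\mathcal O,\qquad\mathcal O=nL^4e^{-L}+L^2\ln(nTL/\varepsilon).$$

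On Alice's side, use $\|y-\rho_*x\|=\|x-\rho_*y\|$, and take the sum of the resulting subspaces over the $2T+1$ values of $\omega$. This gives subspaces of $\mathsf{AC}$ that depend only on $x$, of dimension at most $D_A$, where

$$\ln D_A=b+(1+C/L)\tfrac\pi2c'^2v+C\mathcal O.$$

Only finitely many states occur, all with finite-rank marginals. We may therefore project all systems and subspaces to finite dimensions.

Let $Q$ project onto $\bigoplus S_{y,\omega}$ in $\mathsf{YBC}$. Put $K=D_B\|\Phi_{\mathsf B}\|/\varepsilon^2$, and let $P$ project onto $\{\operatorname{tr}_{\mathsf C}Q\le K\}$ in $\mathsf{YB}$. Displacements leave the marginal on $\mathsf B$ unchanged, so Markov's inequality gives $\|(I-P)\Theta\|\le\varepsilon$. Also $\|(I-Q)\Theta\|\le\varepsilon$. Thus $|\langle\Theta,PQ\Theta\rangle|\ge1-3\varepsilon^2$, and $PQ\Theta$ is within purified distance $3\varepsilon$ of $\Theta$.

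For every state $\sigma$ on $\mathsf{YB}$,

$$\|\sigma^{1/2}PQ\,\Theta_{\mathsf{YBC}}^{1/2}\|_1^2\le\operatorname{tr}\big(\sigma P(\operatorname{tr}_{\mathsf C}Q)P\big)\le K.$$

Hence $H_{\max}^{3\varepsilon}(\mathsf C|\mathsf{YB})\le\log_2K$. The same argument applies on Alice's side. When the two bounds are added, $a$ and $b$ cancel. By (18), message $j$ can be replaced by

$$\Big(1+\frac CL\Big)\frac{\pi v}{2\ln2}(s_{j-1}^2+s_j^2)+C\mathcal O$$

bits. Sum over $j$ using (19), and take $\varepsilon$ to be a small multiple of $(\eta/r)^2$. This gives (3), and the errors of the $r$ transfers add up to at most $\eta/2$.

Finally, measuring the reference copies of $x$ and $y$ commutes with the protocol. The error bound therefore holds on average over classical inputs drawn from $\mu$. $\square$

### C. Proofs of the theorems

Write $\delta=\rho_1-\rho_0$ and $\zeta_i=\operatorname{artanh}\rho_i$, so that $D:=\zeta_1-\zeta_0\sim\delta/(1-\rho_*^2)$. In the converses, $t=(c_r+\gamma)k$, and $w$ is given by Lemma 5.

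For achievability it suffices to treat $2\le r<\infty$, because $c_r\to c_\infty$ and there is nothing to prove when $r=1$. We apply Lemma 6 to $x=X^n/\|X^n\|$ and $y=Y^n/\|Y^n\|$. Bernstein's inequality gives, uniformly in $\rho$,

$$\Pr(|\langle x,y\rangle-\rho|>s)\le Ce^{-ns^2/C}. \tag{20}$$

The canonical phase measurement on (2) returns $\langle x,y\rangle+u$ modulo $2\pi$, where $u\in[-\pi,\pi]$ has density $|\sum a_\omega e^{-i\omega u}|^2/2\pi$.

*Proof of Theorem 1.* For the converse, take a protocol with error at most $\epsilon\in(0,1/4)$. Let $G$ be the probability of declaring $\rho\ge\rho_1$, and put $f(\zeta)=G(\zeta+\gamma D)-G(\zeta)$.

By telescoping, $|f|\ge1/(2\lceil1/\gamma\rceil)$ at some real point. On the real line, $|f|\le\epsilon$ outside an interval of half-length $l=(1+\gamma)D/2$. Translate this interval to $[-l,l]$. On the boundary of the strip, $|f|\le2e^{tw}$.

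The function $\operatorname{Re}\sqrt{l^2-\zeta^2}$ is harmonic off the two real rays $|\zeta|\ge l$. It is everywhere at least $|\operatorname{Im}\zeta|$, and it is at most $l$ on the real line. Since $f$ is bounded, the maximum principle in the slit strip gives

$$\ln|f(\zeta)|\le\ln\epsilon+\frac{\operatorname{Re}\sqrt{l^2-\zeta^2}}w\,\ln\frac{2e^{tw}}\epsilon.$$

Hence $(1-l/w)\ln(1/\epsilon)\le tl+O_\gamma(1)$ when $l<w$. Let $k\to\infty$, then $\delta\to0$, and then $\gamma\to0$. This gives $\overline E_r\le(c_r/(2\ln2)+o(1))D$, as required.

For achievability, fix a small $\gamma$, take $\rho_0,\rho_1$ sufficiently close to $\rho_*$, and let $T\to\infty$. Use

$$n=\lceil T/\delta^2\rceil,\qquad L=\delta^{-1/4},\qquad\eta=e^{-T\delta},\qquad v=1-\rho_*^2+8\gamma.$$

Alice appends the signs of $\lceil\gamma T\rceil$ samples to her last message. By Hoeffding's inequality, Bob can use them to estimate $\rho$ within $\gamma$, except with probability $2e^{-\gamma^3T/C}$. If this estimate is more than $2\gamma$ from $\rho_*$, he decides according to the side on which it falls. Otherwise he compares the measured phase with $(\rho_0+\rho_1)/2$.

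By (20), $|\langle x,y\rangle-\rho|\le\gamma\delta$ except with probability $Ce^{-\gamma^2T/C}$. Outside these two exceptional events, the promise of Lemma 6 holds whenever Bob uses the phase.

Put $h=(\frac12-\gamma)\delta$. Choose $\sum a_\omega e^{-i\omega u}$ proportional to the Chebyshev polynomial of degree $2T$ evaluated at $\cos(u/2)/\cos(h/2)$. This is the Dolph–Chebyshev window. Before normalization, it is at most $1$ in modulus for $h\le|u|\le\pi$, and at least $e^{Th}/2$ at $u=0$. By Cauchy–Schwarz on its coefficients,

$$\Pr(|u|\ge h)\le4(2T+1)e^{-2Th}.$$

For small $\delta$, the total error is thus at most $\exp(-(1-2\gamma)T\delta+o(T))$. By (3), the number of bits is at most $(2(1-\rho_*^2)/c_r+O(\gamma))T$. Letting $\gamma\to0$ finishes the proof. $\square$

*Proof of Theorem 2.* Suppose $\liminf k_rD<\lambda<\infty$. After passing to a subsequence and padding the messages, we have tests with $kD\to\lambda$. Let $G$ be the probability of declaring $\rho_1$.

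By Lemma 5 and Montel's theorem, the functions $2G(\zeta_0+Dz)-1$ have a subsequential limit $f$. It is entire, real on the real line, and satisfies $|f(z)|\le e^{c_r\lambda|\operatorname{Im}z|}$. For such functions, the Duffin–Schaeffer inequality [22, §11.4] states that $f'^2\le(c_r\lambda)^2(1-f^2)$ on the real line. Since $f(0)\le2\epsilon_0-1$ and $f(1)\ge1-2\epsilon_1$,

$$c_r\lambda\ge\arccos f(0)-\arccos f(1)\ge\pi-2\arcsin\sqrt{\epsilon_0}-2\arcsin\sqrt{\epsilon_1}=:\varphi.$$

For achievability, take $a_{\pm T}=1/\sqrt2$ with $T=\lceil(\varphi+\gamma)/2\delta\rceil$. Use $n=\lceil\delta^{-3}\rceil$, $L=2\ln n$, $\eta=\delta$ and $v=1-\rho_*^2+\gamma$.

By (20), Bob's states under the two hypotheses are within $o(1)$ of two pure states at angle $T\delta$. For any $a,b\ge0$ with $a+b=\pi/2-T\delta$, a projective measurement distinguishes these with errors $\sin^2a$ and $\sin^2b$. For small $\gamma>0$, both error requirements can therefore be met with room to spare. By (3), the cost is $(1+o(1))v(\varphi+\gamma)/(c_r\delta)$. Let $\gamma\to0$. $\square$

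*Proof of Theorem 3.* For the local converse, take a sequence of estimators whose risk is $O(1/k)$. If there is no such subsequence, there is nothing to prove. Clip each estimator to the given interval and put $\hat\zeta=\operatorname{artanh}\hat\rho$.

Draw $\zeta$ from $\mathcal N(\operatorname{artanh}\rho_*,s^2)$, where $1/k\ll s\ll\delta_k$, and let $Z=t(\hat\zeta-\zeta)$. For $u>1$, write $\mathbb Ee^{iuZ}$ as an integral over $\zeta$ and shift the contour by $-is$. Lemma 5, with $g=e^{iut\hat\zeta}$, gives

$$|\mathbb Ee^{iuZ}|\le\exp\big(\tfrac12-(u-1)ts\big)\to0.$$

The correlation $\tanh\zeta$ lies in the given interval with probability tending to one, so the variables $Z$ are tight. Every weak limit has a characteristic function that vanishes outside $[-1,1]$. By Bohman's inequality [23], such a distribution has second moment at least $\pi^2$. Fatou's lemma, applied on the event that $\tanh\zeta$ lies in the interval, gives

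$$\liminf t^2\sup_{|\rho-\rho_*|\le\delta_k}\mathbb E_\rho(\hat\zeta-\operatorname{artanh}\rho)^2\ge\pi^2.$$

Changing variables back to $\rho$ and letting $\gamma\to0$ proves the local converse. The global converse follows by taking $\rho_*=0$.

For achievability, use $n=T^4$, $L=2\ln n$ and $\eta=T^{-3}$. Take $v=1-\rho_*^2+\gamma$ for the local problem, and $\rho_*=0$, $v=1$ for the global one. Use the standard sine window $a_\omega\propto\cos(\pi\omega/(2T+2))$; see [24]. Parseval's identity for its first and second differences gives

$$\mathbb E\,4\sin^2\frac u2=4\sin^2\frac\pi{4T+4},\qquad\mathbb E\sin^4\frac u2=O(T^{-3}).$$

So $\mathbb Eu^2=(1+o(1))(\pi/2T)^2$. Wrap-around, sampling error, failure of the promise and the error $\eta$ add only $o(1/T)$ to the risk. Since (3) equals $(1+o(1))2vT/c_r$, the claim follows on letting $\gamma\to0$. $\square$

*Proof of Corollary 4.* Projecting $x$ and $y$ on shared standard normal vectors produces Gaussian samples with correlation exactly $\langle x,y\rangle$. This transfers achievability.

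Conversely, apply a protocol for unit vectors to the normalized Gaussian samples, and let $n\to\infty$ with $k$ fixed. By (20), an estimator keeps its risk in the limit. A test keeps its error bound for the thresholds $\rho_0-\gamma\delta$ and $\rho_1+\gamma\delta$. Apply Theorems 1 and 3 and let $\gamma\to0$. $\square$
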